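\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\F}{\mathsf{F}}
\newcommand{\NF}{\mathsf{NF}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\nh}{\mathsf{nh}}
\newcommand{\vocpn}{\mathsf{voc}^{\pm}}
\newcommand{\voch}{\mathsf{voc}^{\mathsf{h}}}
\newcommand{\fun}{\mathsf{fun}}
\newcommand{\seq}{\Rightarrow}
\newcommand{\imp}{\rightarrow}
\newcommand{\hole}{\circ}

\title{Craig-Lyndon Interpolation for the First-Order Logic of Here and There
  with a Tight Quadratic Size Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Craig-Lyndon interpolation for the first-order logic of here and
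there (HT) with constant domains and function symbols, with or without
decidable equality. The interpolants respect the polarity of predicates, and
also whether a predicate occurs with a given polarity outside the scope of
negation. Without equality, an interpolant can be computed in polynomial time
from any tree-shaped cut-free proof in Mints' sequent system with axioms
restricted to literals. No normal forms are needed. A proof with $n$ leaves
yields an interpolant with at most $n(n+2)$ atom occurrences, which has a
representation of linear size if subformulas are shared. The quadratic bound is
optimal up to a constant factor, already for propositional HT. This cost is due
to the polarity condition: for propositional proofs we also construct plain
Craig interpolants of length $O(n\log n)$.
\end{abstract}

\section{Introduction}

The \emph{logic of here and there (HT)}, or G\"odel's three-valued logic $G_3$,
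characterizes strong equivalence of answer set programs \cite{lpv01}. For
programs with variables, this role is taken by its first-order version with
constant domains and decidable equality \cite{lpv07}. Interpolation in HT is
therefore a tool for rewriting programs into a prescribed vocabulary
\cite{gpv,hw}. For such uses it matters which inputs are admitted, how closely
the vocabulary of the interpolant is controlled, and how large the interpolant
is.

For propositional HT, Craig interpolation is due to Maksimova \cite{maksimova}.
Lyndon interpolation and its uniform version are known as well; see Kurahashi
\cite[Table~2]{kurahashi}, where the logic is called $\mathbf{LS}$. For
first-order HT with constant domains, Ono \cite{ono} proved Craig interpolation,
and Gabbay, Pearce and Valverde \cite{gpv} discuss the addition of equality and
function symbols. Baaz and Lolic \cite{bl} give a general way to derive
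first-order from propositional interpolation. Heuer and Wernhard \cite{hw}
obtain interpolants that respect polarity for first-order logic programs, that
is, for certain universal sentences, through an encoding into classical logic.

Our starting point is the work of Wernhard \cite{w26a}, who extracts
propositional Craig-Lyndon interpolants from proofs in a variation of Mints'
sequent system \cite{mints}. His method has two stages. Maehara's method first
yields a preliminary interpolant with an extra operator $\nh$ (``not here''),
which is then strengthened to an HT formula. The second input has to be
normalized beforehand, and the strengthening goes through conjunctive normal
form (CNF), which can be exponentially large. Wernhard asks whether these
transformations can be avoided, whether the second stage is necessary, and
whether polarity can be refined to the four roles an atom can have in a program
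rule. In a subsequent article \cite{w26b} he studies the strengthening
semantically and obtains constructions of Craig interpolants and of both kinds
of uniform interpolants for propositional HT.

We keep the two stages and the operator $\nh$, and change how each stage is
carried out. In the first stage we evaluate sequents in the ``here'' world only.
Maehara's method then applies to Mints' own rules, including those for
quantifiers. In the second stage we replace each $\nh(P)$ by $P\imp D$, where
$D$ is the preliminary interpolant with $\nh$ read as $\lnot$. This substitution
works under quantifiers and preserves polarity. We obtain the following results.
\begin{enumerate}
\item Craig-Lyndon interpolation holds for arbitrary first-order HT sentences,
  with an additional condition on the occurrences outside the scope of negation
  (Theorem~\ref{thm-main}; Corollary~\ref{cor-eq} for equality). Without
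  equality, the interpolant is computed in polynomial time from a cut-free proof
  tree. It has at most $n(n+2)$ atom occurrences if the tree has $n$ leaves.
\item There are propositional entailments that have proofs with $n$ leaves, for
  arbitrarily large $n$, and all of whose Craig-Lyndon interpolants have at
  least $n^2/400$ atom occurrences (Theorem~\ref{thm-lower}).
\item Every propositional proof with $n$ leaves yields a Craig interpolant of
  length $O(n\log n)$, which need not respect polarity
  (Theorem~\ref{thm-craig}).
\end{enumerate}
In classical logic, Maehara's method preserves polarity and needs at most one
atom per leaf. The last two results show that in HT polarity has a price. We are
not aware of an earlier proof of Lyndon interpolation for full first-order HT,
or of earlier size bounds of this kind for HT.

After fixing the logics (Sect.~\ref{sec-logics}) and the sequent system
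(Sect.~\ref{sec-rules}), we describe the first stage (Sect.~\ref{sec-first}) and
the second stage, which leads to the main theorem (Sect.~\ref{sec-second}). The
lower bound follows in Sect.~\ref{sec-lower} and the construction without
polarity in Sect.~\ref{sec-craig}. Section~\ref{sec-conclusion} lists open
questions.

\section{Logics}
\label{sec-logics}

Terms are built from variables and function symbols. Constants count as function
symbols, and a term without variables is \emph{ground}. The \emph{head} of
$f(t_1,\dots,t_k)$ is $f$. An infinite supply of constants, the
\emph{parameters}, is reserved for proofs and is not used in the formulas to be
interpolated. Equality is absent until Sect.~\ref{sec-eq}. With $P$ ranging over
atoms, we use two classes of formulas. The second is the first-order version of
a class from \cite{w26a}.
\[
\begin{array}{ll}
\text{\emph{HT-formula}:} &
 X,Y ::= P\mid\bot\mid\top\mid\lnot X\mid X\land Y\mid X\lor Y\mid X\imp Y
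 \mid\forall x\,X\mid\exists x\,X.\\[2pt]
\text{\emph{NHNNF-formula}:} &
 X,Y ::= E\mid X\land Y\mid X\lor Y\mid\forall x\,X\mid\exists x\,X.
\end{array}
\]
Here $E$ is a \emph{basic formula}, that is, one of $\bot$, $\top$, $P$,
$\lnot P$, $\lnot\lnot P$, $\nh(P)$. A \emph{literal} has the form $P$ or
$\lnot P$. The \emph{length} of a formula is its number of symbol occurrences.

The truth values are $\F<\NF<\T$. An \emph{interpretation} $M$ has a non-empty
domain, interprets function symbols as usual, and interprets predicates as
functions into the truth values. The value $M(X)$ is obtained by reading
$\land,\forall$ as minimum, $\lor,\exists$ as maximum, $\bot$ as $\F$, $\top$ as
$\T$, and the remaining operators as follows.
\[
a\imp b=\begin{cases}\T&\text{if }a\le b,\\ b&\text{otherwise,}\end{cases}
\qquad
\lnot a=a\imp\F,
\qquad
\nh(a)=\begin{cases}\F&\text{if }a=\T,\\ \T&\text{otherwise.}\end{cases}
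\]
A sentence $X$ \emph{holds} in $M$, written $M\models X$, if $M(X)=\T$. We write
$X\models Y$ if $Y$ holds in all interpretations in which $X$ holds. By $M^*$ we
denote $M$ with every value $\NF$ of a predicate raised to $\T$.

An occurrence of a subformula is \emph{positive} or \emph{negative} according to
whether it lies within an even or odd number of arguments of $\lnot$, arguments
of $\nh$, and antecedents of $\imp$. The following facts are well known.

\begin{lem}
\label{lem-basic}
\begin{enumerate}
\item[(i)] For an HT-sentence $X$ we have $M(X)\ne\F$ iff $M^*\models X$.
\item[(ii)] The value of a formula does not decrease if values at positive
  occurrences are raised or values at negative occurrences are lowered.
\end{enumerate}
\end{lem}
\begin{proof}
The map that sends $\NF$ to $\T$ and fixes the other values commutes with all
operators except $\nh$. This gives (i). For (ii), each operator is monotone or
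antitone in each argument, in accordance with the definition of polarity.
\end{proof}

By (i), for HT-sentences $A\models B$ is equivalent to $M(A)\le M(B)$ for all
$M$, and hence to validity of $A\imp B$.

\begin{defn}
The set $\vocpn(X)$ contains $+p$ if the predicate $p$ has a positive occurrence
in $X$, and $-p$ if it has a negative one. Its subset $\voch(X)$ is defined in
the same way, counting only occurrences that are not in the scope of $\lnot$.
The set of function symbols in $X$ is $\fun(X)$.
\end{defn}

For example, let $X$ be the program rule $(b\land\lnot c)\imp(d\lor\lnot e)$.
Then $\vocpn(X)=\{-b,+c,+d,-e\}$ and $\voch(X)=\{-b,+d\}$. Taken together, the
two vocabularies tell the four roles apart.

\section{Axioms and Rules}
\label{sec-rules}

We use Mints' cut-free system \cite{mints}, with the correction of one rule and
the restriction of the axioms described by Otten and Schaub \cite{os}, and with
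axioms for the truth value constants. A \emph{sequent} $\Gamma\seq\Delta$ is a
pair of finite multisets of sentences. It \emph{holds} in $M$ if some member of
$\Gamma$ does not hold in $M$ or some member of $\Delta$ does. It is
\emph{valid} if it holds in every interpretation. These notions also apply to
sequents that contain $\nh$, but the sequents in proofs consist of HT-sentences.

\paragraph{Axioms.}
For literals $E$ and atoms $P$ the axioms are
\[
E,\Gamma\seq\Delta,E \qquad\text{and}\qquad P,\lnot P,\Gamma\seq\Delta,
\]
together with all sequents that have $\bot$ or $\lnot\top$ in the antecedent, or
$\top$ or $\lnot\bot$ in the succedent. The formulas named here are the
\emph{principal formulas} of the axiom.

\paragraph{Rules.}
Each entry of Table~\ref{tab-rules} describes a rule. It lists one \emph{active
sequent} for each premise. The premise consists of this active sequent and the
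side formulas of the conclusion. In the \emph{term rules}, $t$ is any ground
term, and the principal formula is kept in the premise. In the \emph{parameter
rules}, $a$ is a parameter that does not occur in the conclusion. A
\emph{proof} is a finite tree built with these rules whose leaves are axioms.

\begin{table}[t]
\centering
\caption{The rules. Active sequents of different premises are separated by bars.}
\label{tab-rules}
\medskip
$\begin{array}{l@{\qquad}l@{\qquad}l}
\toprule
\text{Principal formula} & \text{In the antecedent} & \text{In the succedent}\\
\midrule
X\land Y & X,Y\seq & {\seq}\,X\ \mid\ {\seq}\,Y\\
X\lor Y & X\,{\seq}\ \mid\ Y\,{\seq} & {\seq}\,X,Y\\
X\imp Y & \lnot X\,{\seq}\ \mid\ {\seq}\,X,\lnot Y\ \mid\ Y\,{\seq}
        & X\seq Y\ \mid\ \lnot Y\seq\lnot X\\
\lnot(X\land Y) & \lnot X\,{\seq}\ \mid\ \lnot Y\,{\seq} & {\seq}\,\lnot X,\lnot Y\\
\lnot(X\lor Y) & \lnot X,\lnot Y\seq & {\seq}\,\lnot X\ \mid\ {\seq}\,\lnot Y\\
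\lnot(X\imp Y) & \lnot Y\seq\lnot X & \lnot X\,{\seq}\ \mid\ {\seq}\,\lnot Y\\
\lnot\lnot X & {\seq}\,\lnot X & \lnot X\seq\\
\forall x\,X(x) & X(t)\seq & {\seq}\,X(a)\\
\exists x\,X(x) & X(a)\seq & {\seq}\,X(t)\\
\lnot\forall x\,X(x) & \lnot X(a)\seq & {\seq}\,\lnot X(t)\\
\lnot\exists x\,X(x) & \lnot X(t)\seq & {\seq}\,\lnot X(a)\\
\bottomrule
\end{array}$
\end{table}

\paragraph{Soundness and Completeness.}
We recall the arguments, since we need soundness in a slightly wider form. The
\emph{principal sequent} of a rule consists of the principal formula alone, on
its side of the arrow. Inspection of the table shows that it holds in $M$ iff
\begin{itemize}
\item all active sequents hold in $M$, for a propositional rule;
\item the active sequent holds for some value in place of $t$, for a term rule;
\item the active sequent holds for every value of $a$, for a parameter rule.
\end{itemize}
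Hence the rules preserve validity, \emph{even if the side formulas contain
$\nh$}.

For completeness, apply the rules bottom-up in a fair way, eventually using
every ground term in every applicable term rule. If no proof results, there is a
branch without axioms. Let $\Gamma$ and $\Delta$ collect its antecedents and
succedents. Take the ground terms as domain. Give an atom $P$ the value $\T$ if
$P\in\Gamma$, the value $\NF$ if $P\notin\Gamma$ and $\lnot P\in\Delta$, and the
value $\F$ otherwise. The literals in $\Gamma$ hold and those in $\Delta$ do
not. By the equivalences above and induction on the number of atoms and logical
symbols, the same is true of all members of $\Gamma$ and $\Delta$. Thus
$A\models B$ iff $A\seq B$ has a proof.

\section{An Interpolating Sequent System with NHNNF Interpolants}
\label{sec-first}

The first stage is summarized by the following theorem, whose proof takes up
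this section.

\begin{thm}
\label{thm-first}
Let $A,B$ be HT-sentences. Let a proof of $A\seq B$ be given that has $n$
leaves, with principal formulas of total length $\ell$. Then one can compute in
polynomial time an NHNNF-sentence $H$ such that
\begin{enumerate}
\item $A\models H$ and $H\models B$,
\item $v(H)\subseteq v(A)\cap v(B)$ for each $v\in\{\vocpn,\voch,\fun\}$, and
\item $H$ is built from $n$ occurrences of basic formulas and has length
  $O(\ell)$.
\end{enumerate}
\end{thm}

\subsection{Split-Sequents}

We follow Maehara's method \cite{maehara,ts}. At the root, give $A$ the
\emph{provenance} $\LL$ and $B$ the provenance $\RR$. Going upwards, side
formulas keep their provenance, and active formulas inherit that of the
principal formula. Every sequent $S$ of the proof thereby splits into an
$\LL$-part $S^\LL=(\Gamma^\LL\seq\Delta^\LL)$ and an $\RR$-part
$S^\RR=(\Gamma^\RR\seq\Delta^\RR)$.

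For $v\in\{\vocpn,\voch\}$ let $v(\Gamma\seq\Delta)=-v(\Gamma)\cup v(\Delta)$,
where $-$ reverses all signs.

\begin{lem}
\label{lem-prov}
Every sequent $S$ of the proof has the following properties.
\begin{enumerate}
\item[(i)] $v(S^\LL)\subseteq -v(A)$ and $v(S^\RR)\subseteq v(B)$ for
  $v\in\{\vocpn,\voch\}$.
\item[(ii)] Terms in $S^\LL$ whose head is not in $\fun(A)$ are ground, and so
  are terms in $S^\RR$ whose head is not in $\fun(B)$.
\end{enumerate}
\end{lem}
\begin{proof}
Both claims are true at the root. In each entry of Table~\ref{tab-rules}, the
set $v$ of every active sequent is contained in the set $v$ of the principal
sequent. For $\voch$, note that the active formulas of a negated principal
formula are all negated. This gives (i). Claim (ii) is preserved because only
ground terms are substituted for variables.
\end{proof}

Call a function symbol \emph{shared} if it is in $\fun(A)\cap\fun(B)$. In
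particular, no parameter is shared. Proceeding from the leaves to the root, we
assign to each sequent an NHNNF-sentence $H$ with these properties.
\begin{align}
&\Gamma^\LL\seq\Delta^\LL,H\ \text{ is valid.}\tag{I1}\label{i1}\\
&H,\Gamma^\RR\seq\Delta^\RR\ \text{ is valid.}\tag{I2}\label{i2}\\
&v(H)\subseteq v(A)\cap v(B)\ \text{ for }v\in\{\vocpn,\voch\}.\tag{I3}\label{i3}\\
&\text{Every term in $H$ whose head is not shared is ground.}\tag{I4}\label{i4}
\end{align}
The corresponding conditions in \cite{w26a} compare truth values. As observed
there, they cannot be met at an axiom $P^\RR\seq P^\LL$, and the modified rules
of \cite{w26a} are designed so that this axiom never arises. Conditions
(\ref{i1}) and (\ref{i2}) only concern the value $\T$, and at this axiom they
are met by $\nh(P)$. The difference between the two notions of entailment for
formulas with $\nh$ is discussed in \cite[Sect.~2]{w26b}.

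\subsection{Abstracting Terms}

To remove symbols that are not shared, we replace terms by quantified variables.
This technique is familiar from classical interpolation; see, e.g.,
\cite{huang}. We prove the version that we need.

\begin{lem}
\label{lem-term}
Let $t$ be a ground term with head $f$, and let $G(x)$ be a formula with no free
variable other than $x$. Suppose that $t$ does not occur in $\Gamma$, $\Delta$
or $G(x)$, and that all terms with head $f$ occurring in these are ground.
\begin{enumerate}
\item[(i)] If $G(t),\Gamma\seq\Delta$ is valid, so is
  $\exists x\,G(x),\Gamma\seq\Delta$.
\item[(ii)] If $\Gamma\seq\Delta,G(t)$ is valid, so is
  $\Gamma\seq\Delta,\forall x\,G(x)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $M$ be an interpretation and $d$ an element of its domain. We construct an
interpretation $N$ that gives the members of $\Gamma,\Delta$ the same values as
$M$ does, and in which $G(t)$ has the value that $G(x)$ has in $M$ for $x=d$.
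Both claims then follow by contraposition.

Add a new constant for each element of $M$. The domain of $N$ consists of the
ground terms of the extended signature, and function symbols act on it
syntactically. Define a surjection $e$ from $N$ onto $M$ by recursion. It maps
each new constant to its element and $t$ to $d$. For all other terms,
$e(g(\bar u))=g^M(e(\bar u))$. Put $p^N(\bar u)=p^M(e(\bar u))$.

Let $\sigma$ assign elements of $N$ to the variables. No non-variable term $u$
in $\Gamma,\Delta,G(x)$ satisfies $u\sigma=t$, since a term with head $f$ is
ground and differs from $t$. By induction on terms, $e(u\sigma)$ is therefore
the value of $u$ in $M$ under $e\circ\sigma$, for all terms $u$ in these
formulas. Since $e$ is surjective, induction on subformulas shows that their
values in $N$ under $\sigma$ equal their values in $M$ under $e\circ\sigma$.
Finally, take $\sigma(x)=t$.
\end{proof}

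Suppose that $H$ satisfies (\ref{i1})--(\ref{i4}) for $S$. Let $t$ be a term in
$H$ whose head $f$ is not shared and which is not a proper subterm of another
such term in $H$. Write $H=G(t)$, where $G(x)$ results from replacing all
occurrences of $t$ by a new variable $x$. By (\ref{i4}) and the choice of $t$,
all terms in $G(x)$ whose head is not shared are ground. We define two
operations.
\begin{itemize}
\item \emph{$\RR$-abstraction.} If $f\notin\fun(B)$ and $t$ does not occur in
  $S^\RR$, replace $H$ by $\exists x\,G(x)$.
\item \emph{$\LL$-abstraction.} If $f\notin\fun(A)$ and $t$ does not occur in
  $S^\LL$, replace $H$ by $\forall x\,G(x)$.
\end{itemize}
Both preserve (\ref{i3}) and (\ref{i4}). An $\RR$-abstraction preserves
(\ref{i1}) because $G(t)\models\exists x\,G(x)$. It preserves (\ref{i2}) by
Lemmas~\ref{lem-prov}(ii) and~\ref{lem-term}(i). The argument for
$\LL$-abstraction is dual. Each abstraction removes at least one occurrence of a
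function symbol.

\subsection{Axioms and Rules of the Interpolating System}

\paragraph{Axioms.}
If all principal formulas have provenance $\LL$, take $H=\bot$. If all have
provenance $\RR$, take $H=\top$. The other cases are as follows, with $E$ a
literal and $P$ an atom.
\[
\begin{array}{l|ccccc}
\text{Axiom} & E^\LL\seq E^\RR & P^\RR\seq P^\LL &
 (\lnot P)^\RR\seq(\lnot P)^\LL & P^\LL,(\lnot P)^\RR\seq &
 P^\RR,(\lnot P)^\LL\seq\\
\hline
H & E & \nh(P) & \lnot\lnot P & \lnot\lnot P & \lnot P
\end{array}
\]
Conditions (\ref{i1}) and (\ref{i2}) follow from three facts: exactly one of
$P$, $\nh(P)$ holds; exactly one of $\lnot P$, $\lnot\lnot P$ holds; and
$P\models\lnot\lnot P$. Condition (\ref{i3}) follows from
Lemma~\ref{lem-prov}(i). For instance, let $P$ have predicate $p$. In the second
case, $+p\in v(S^\LL)$ and $-p\in v(S^\RR)$ for both choices of $v$, so that
$-p\in v(A)\cap v(B)$. In the last three cases $\voch(H)$ is empty, and only
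$\vocpn$ has to be checked. Condition (\ref{i4}) is trivial, as $P$ and $E$ are
ground.

\paragraph{Propositional Rules and Term Rules.}
Let $H_1,\dots,H_k$ be assigned to the premises. If the principal formula has
provenance $\LL$, take $H=H_1\lor\dots\lor H_k$. Condition (\ref{i1}) for the
premises remains true with $H$ in place of $H_i$. Applying the rule to the
$\LL$-parts, with $H$ as a side formula, gives (\ref{i1}) for the conclusion.
The premises and the conclusion have the same $\RR$-part, which gives
(\ref{i2}). For provenance $\RR$, take $H=H_1\land\dots\land H_k$ and argue
dually. Conditions (\ref{i3}) and (\ref{i4}) are inherited.

\paragraph{Parameter Rules.}
Let $a$ be the parameter, let $S$ be the premise, and let $H$ be assigned to
$S$. Suppose that the principal formula has provenance $\LL$. As long as $a$
occurs in $H$, choose a longest term $t$ in $H$ that contains $a$ and has a head
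$f$ that is not shared. Such a term exists, since $a$ itself qualifies. It is
not a proper subterm of a term in $H$ whose head is not shared.
\begin{itemize}
\item If $f\notin\fun(B)$, apply $\RR$-abstraction. This is possible because $a$,
  and hence $t$, does not occur in $S^\RR$.
\item Otherwise $f\notin\fun(A)$ and $f\ne a$. Apply $\LL$-abstraction. To see
  that this is possible, note that in $S^\LL$ the term $t$ could only occur in
  the active formula. It would then stem from a non-ground term with head $f$ in
  the principal formula, which Lemma~\ref{lem-prov}(ii) excludes.
\end{itemize}
The process ends with a sentence $H$ that does not contain $a$ and satisfies
(\ref{i1})--(\ref{i4}) for $S$. The rule can now be applied to the $\LL$-part
with $H$ as a side formula, so $H$ satisfies the conditions for the conclusion
too. For provenance $\RR$, exchange the roles of $\LL$ and $\RR$, and of $A$ and
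$B$.

\paragraph{The Root.}
At the root we abstract all remaining terms whose head $f$ is not shared, always
taking a longest one. If $f\notin\fun(B)$, the term does not occur in $B$ and
$\RR$-abstraction applies. Otherwise $f\notin\fun(A)$ and $\LL$-abstraction
applies. The resulting $H$ satisfies claims 1 and 2 of Theorem~\ref{thm-first}.

Each leaf contributes one basic formula, and there are $n-1$ binary connectives.
Each quantifier accounts for the removal of an occurrence of a function symbol
contributed by a leaf, so there are at most $\ell$ quantifiers. This proves
claim 3, and the construction clearly takes polynomial time. \qed

\section{Craig-Lyndon Interpolation for First-Order HT}
\label{sec-second}

\subsection{From NHNNF to HT}

For a formula $G$, let $\widehat G$ be $G$ with every $\nh$ replaced by $\lnot$.
For an NHNNF-sentence $H$, let $H'$ be $H$ with every $\nh(P)$ replaced by
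$P\imp\widehat H$, and define the HT-sentence
\[
H^\Box\;=\;\lnot\lnot\widehat H\land H'.
\]
Reading $P\imp D$ as a negation of $P$ relative to $D$ is an old device, used
for example in Friedman's translation \cite{friedman}. The choice
$D=\widehat H$ ensures that $D$ has the middle truth value whenever this is
needed, and that no new polarities arise.

\begin{thm}
\label{thm-second}
Let $H$ be an NHNNF-sentence.
\begin{enumerate}
\item For all $M$, we have $M\models H^\Box$ iff $M\models H$ and
  $M^*\models H$.
\item $H^\Box\models H$. Moreover, $A\models H^\Box$ for every HT-sentence $A$
  with $A\models H$.
\item $v(H^\Box)\subseteq v(H)$ for each $v\in\{\vocpn,\voch,\fun\}$.
\end{enumerate}
\end{thm}
\begin{proof}
In $M^*$ the formulas $\nh(P)$ and $\lnot P$ have the same value. By
Lemma~\ref{lem-basic}(i),
\begin{equation}
\label{eq-there}
M^*\models H\quad\text{iff}\quad M(\widehat H)\ne\F
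\quad\text{iff}\quad M\models\lnot\lnot\widehat H.
\end{equation}
We prove claim 1 by cases on $M(\widehat H)$. Since $\widehat H$ is a sentence,
this value does not depend on the values of variables.

If $M(\widehat H)=\F$, both sides of the claim are false by (\ref{eq-there}).

If $M(\widehat H)=\NF$, then for all values of the variables $P\imp\widehat H$
holds iff the value of $P$ is at most $\NF$, that is, iff $\nh(P)$ holds.
Whether a formula built with $\land,\lor,\forall,\exists$ holds depends only on
which instances of its components hold. Hence $M\models H'$ iff $M\models H$,
and the claim follows with (\ref{eq-there}).

If $M(\widehat H)=\T$, we use that the value of $\lnot P$ never exceeds that of
$\nh(P)$, and that $P\imp\widehat H$ has value $\T$. Thus
$\T=M(\widehat H)\le M(H)\le M(H')$. With (\ref{eq-there}), both sides of the
claim are true.

The first part of claim 2 is now immediate. For the second, let $M\models A$.
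Then $M^*\models A$ by Lemma~\ref{lem-basic}(i). So $H$ holds in $M$ and in
$M^*$, and $M\models H^\Box$.

For claim 3, observe that $v(\widehat H)\subseteq v(H)$ and that all copies of
$\widehat H$ in $H^\Box$ are positive occurrences. The antecedent $P$ of a new
implication is negative and outside the scope of $\lnot$, just like the argument
of the $\nh(P)$ that it replaces.
\end{proof}

The condition in claim 1 is the one that \cite[Theorem~11]{hw} enforces on
classical encodings, and that \cite[Theorem~4]{w26a} enforces clause by clause
on a CNF. What is new is its realization by a short HT-sentence in the presence
of arbitrary quantifiers. The main result follows.

\begin{thm}
\label{thm-main}
Let $A,B$ be first-order HT-sentences without equality such that $A\models B$.
Then there is an HT-sentence $C$ with
\begin{enumerate}
\item $A\models C$ and $C\models B$,
\item $\vocpn(C)\subseteq\vocpn(A)\cap\vocpn(B)$,
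\item $\voch(C)\subseteq\voch(A)\cap\voch(B)$, and
\item $\fun(C)\subseteq\fun(A)\cap\fun(B)$.
\end{enumerate}
Such a $C$ can be computed in polynomial time from any proof of $A\seq B$ in the
system of Sect.~\ref{sec-rules}. Suppose that the proof has $n$ leaves, with
principal formulas of total length $\ell$. Then $C$ has at most $n(n+2)$ atom
occurrences and length $O(n\ell)$. With shared subformulas it has a
representation of size $O(\ell)$. If $A,B$ are propositional, so is $C$.
\end{thm}
\begin{proof}
A proof of $A\seq B$ exists by completeness. Take $H$ from
Theorem~\ref{thm-first} and let $C=H^\Box$. Claims 1--4 follow from
Theorem~\ref{thm-second}. The sentence $C$ consists of the skeleton of $H$ and
at most $n+1$ copies of $\widehat H$. This gives the bounds. For the last bound,
store $\widehat H$ only once. A propositional proof gives rise to no
abstractions.
\end{proof}

\paragraph{Comparison with the CNF Construction.}
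The improvement over \cite{w26a} can be exponential. Let
$A=B=\bigvee_{i=1}^m(p_i\land q_i)$. Then $A\seq B$ has a proof with $2m$
leaves. The interpolant of \cite{w26a} is a conjunction of implications, each of
which is classically a clause. Every classical CNF of $A$ has at least $2^m$
clauses. Indeed, each of the $2^m$ assignments that make exactly one atom of
every pair $p_i,q_i$ true must falsify a clause. A clause falsified by two of
them contains neither atom of some pair, and so it is not a consequence of $A$.

\paragraph{The Four Roles.}
For propositional inputs one may still prefer a logic program as output. To
obtain one, convert $H$ to CNF and replace each clause
\[
\textstyle\bigvee_i\nh(b_i)\lor\bigvee_j\lnot\lnot c_j\lor\bigvee_k d_k
 \lor\bigvee_l\lnot e_l
\quad\text{by}\quad
\bigl(\bigwedge_i b_i\land\bigwedge_j\lnot c_j\bigr)\imp
\bigl(\bigvee_k d_k\lor\bigvee_l\lnot e_l\bigr).
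\]
The rule holds in $M$ iff the clause holds in both $M$ and $M^*$. The resulting
program is therefore equivalent to $H^\Box$, and it satisfies claims 2 and 3 of
Theorem~\ref{thm-main}. If $A,B$ are programs, claim 3 says that an atom occurs
unnegated in a head of the interpolant only if it does so in both inputs, and
likewise for bodies. This is a refinement of the kind suggested in
\cite[Sect.~7]{w26a}. In \cite[Corollary~14]{hw}, unnegated body atoms and
negated head atoms are governed by the same set of predicates.

\subsection{Equality}
\label{sec-eq}

Now let $=$ be a logical symbol, which is not counted in the vocabularies. As in
\cite{lpv07}, an equation has value $\T$ if both sides denote the same element,
and value $\F$ otherwise.

\begin{cor}
\label{cor-eq}
Let $A,B$ be HT-sentences with equality such that $A\models B$. Then there is an
HT-sentence $C$ with equality that satisfies claims 1--4 of
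Theorem~\ref{thm-main}.
\end{cor}
\begin{proof}
Congruence axioms for predicates would destroy the polarity information, so we
avoid them. For an atom $p(\bar t)$ other than an equation, consider the
formulas
\[
\forall\bar y\,(\bar y=\bar t\imp p(\bar y))
\qquad\text{and}\qquad
\exists\bar y\,(\bar y=\bar t\land p(\bar y)),
\]
with new variables $\bar y$. Obtain $A_1$ from $A$ by replacing positive
occurrences of such atoms with the first formula and negative ones with the
second. Obtain $B_1$ from $B$ with the opposite choices. Let $Q_A$ be the
conjunction of the axioms stating that $=$ is an equivalence relation, that it
is a congruence for the symbols in $\fun(A)$, and that
$\forall x\forall y\,(x=y\lor\lnot\,x=y)$. Define $Q_B$ likewise. We claim that
\begin{equation}
\label{eq-eq}
Q_A\land A_1\models Q_B\imp B_1
\end{equation}
when $=$ is treated as an ordinary predicate.

Let $M\models Q_A\land A_1$. Then $=$ takes only the values $\T$ and $\F$, and
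so does $Q_B$. We may assume $M\models Q_B$. Let $N$ be the quotient by $=$ of
the restriction of $M$ to the symbols of $A$ and $B$, where $p^N$ is the minimum
of $p^M$ over all tuples of representatives. The value in $M$ of the first
replacement formula equals the value of $p(\bar t)$ in $N$. The value of the
second is at least as large. Lemma~\ref{lem-basic}(ii) gives $M(A_1)\le N(A)$
and $N(B)\le M(B_1)$. As $N$ interprets $=$ by identity, $N(A)\le N(B)$. Hence
$M\models B_1$, which proves (\ref{eq-eq}).

Apply Theorem~\ref{thm-main} to (\ref{eq-eq}). Apart from $=$, its two sides
have the same three vocabularies as $A$ and $B$. When $=$ is identity, they are
equivalent to $A$ and $B$. So the interpolant is as required.
\end{proof}

\section{A Quadratic Lower Bound}
\label{sec-lower}

The quadratic size in Theorem~\ref{thm-main} cannot be avoided, even if only
claims 1 and 2 are required. For $m\ge1$ consider the propositional formulas
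\[
X=\bigvee_{i=1}^m\bigl(q_i\land(p_i\imp s)\bigr),\qquad
Y=\bigwedge_{i=1}^m\bigl(q_i\imp(p_i\lor u)\bigr),\qquad
Z=\bigvee_{k=1}^m r_k,
\]
\[
A_m=(s\imp Z)\land X,\qquad B_m=Y\imp(Z\lor u).
\]
Their length is $O(m)$. The set $\vocpn(A_m)\cap\vocpn(B_m)$ consists of $+q_i$,
$-p_i$ and $+r_i$ for $1\le i\le m$.

\begin{thm}
\label{thm-lower}
The sequent $A_m\seq B_m$ has a proof with $20m$ leaves and $O(m)$ sequents.
Every HT-formula $C$ with $A_m\models C$, $C\models B_m$ and
$\vocpn(C)\subseteq\vocpn(A_m)\cap\vocpn(B_m)$ has at least $m^2$ atom
occurrences.
\end{thm}

\subsection{The Short Proof}

Decompose $A_m$ and $B_m$, then $Z\lor u$ and $\lnot(Z\lor u)$, and then
$s\imp Z$. This leaves six sequents. Omitting side formulas that are not needed,
they are
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\lnot s,X,Y\seq u, & X,Y\seq s,u, & Z\seq Z,\\[2pt]
\lnot s,\lnot u,X\seq\lnot Y, & \lnot Z\seq\lnot Z, & Z,\lnot Z\seq.
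\end{array}
\]
Each of the three sequents about $Z$ is proved with $m$ leaves, by applying the
non-branching rules first. In the other three, decompose the outer conjunctions
of $Y$ or $\lnot Y$, which causes no branching, and then split $X$ into its $m$
disjuncts. After one more step, the $i$-th branch contains, respectively,
\begin{align*}
\lnot s,\ q_i,\ p_i\imp s,\ q_i\imp(p_i\lor u)&\seq u,\\
q_i,\ p_i\imp s,\ q_i\imp(p_i\lor u)&\seq s,u,\\
\lnot s,\ \lnot u,\ q_i,\ p_i\imp s&\seq\lnot(q_i\imp(p_i\lor u)).
\end{align*}
In each case, decompose the formula containing $p_i\lor u$ completely. All
resulting branches close except one. They contribute $3$, $3$ and $2$ leaves,
respectively. The remaining branch closes with $3$ leaves after decomposing
$p_i\imp s$. In total there are $3m+(6+6+5)m=20m$ leaves and $O(m)$ sequents.

\subsection{Counting Occurrences}

Let $C$ be as in the theorem. Replace each $\lnot G$ in it by $G\imp\bot$, which
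changes neither values, nor polarities, nor the number of atom occurrences. Fix
$k$. It suffices to show that $r_k$ occurs at least $m$ times in $C$. We follow
paths in $C$ along which two interpretations disagree, in the manner of Karchmer
and Wigderson \cite{kw}.

For $1\le i\le m$ define interpretations $\alpha_i$ and $\beta_i$ as follows,
where $j\ne i$ and $l\ne k$.
\[
\begin{array}{c|cc|cc|cc|cc}
 & q_i & p_i & q_j & p_j & r_k & r_l & s & u\\
\hline
\alpha_i & \T & \NF & \F & \T & \NF & \F & \NF & \NF\\
\beta_i  & \T & \T & \NF & \F & \NF & \F & \NF & \NF
\end{array}
\]
Then $\alpha_i(A_m)=\T$. Also $\beta_i(Y)=\T$, so that $\beta_i(B_m)=\NF$. Hence
$C$ holds in $\alpha_i$ but not in $\beta_i$.

Write $M\preceq N$ if $M(q_j)\le N(q_j)$, $M(r_j)\le N(r_j)$ and
$M(p_j)\ge N(p_j)$ for all $j$. By the polarity condition and
Lemma~\ref{lem-basic}(ii), along $\preceq$ the values of positive subformula
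occurrences of $C$ do not decrease, and those of negative ones do not increase.
The table shows that $\alpha_i^*\preceq\beta_i^*$, and that
$\alpha_i\preceq\beta_j^*$ for $j\ne i$. With Lemma~\ref{lem-basic}(i) we obtain
the following facts, for positive occurrences $K$ and negative occurrences $G$.
\begin{enumerate}
\item[(a)] If $\alpha_i(K)\ne\F$, then $\beta_i(K)\ne\F$.
\item[(b)] If $\beta_i(G)\ne\F$, then $\alpha_i(G)\ne\F$.
\item[(c)] If $j\ne i$ and $\beta_j(G)\ne\F$, then $\alpha_i(G)=\T$.
\end{enumerate}

For each $i$ we construct a path from the root of $C$ to an occurrence of $r_k$.
The path never enters an antecedent, so all its nodes are positive. It has two
phases.

\paragraph{First Phase.}
All nodes of this phase hold in $\alpha_i$ and do not hold in $\beta_i$. By (a),
their value in $\beta_i$ is $\NF$. At a conjunction, move to a conjunct that
does not hold in $\beta_i$. At a disjunction, move to a disjunct that holds in
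$\alpha_i$. At an implication $G\imp K$, the value $\NF$ forces
$\beta_i(G)=\T$ and $\beta_i(K)=\NF$. Move to $K$ if $\alpha_i(K)=\T$, and end
the phase otherwise.

This phase cannot reach an atom or a truth value constant. The only positive
ones that hold in $\alpha_i$ are $q_i$ and $\top$, and these hold in $\beta_i$
too. So it ends at an implication $G_i\imp K_i$ with
$\alpha_i(G_i)\le\alpha_i(K_i)\le\NF$. Since $\beta_i(G_i)=\T$, fact (b) gives
\begin{equation}
\label{eq-stop}
\alpha_i(G_i)=\alpha_i(K_i)=\NF.
\end{equation}

\paragraph{Second Phase.}
Continue from $K_i$ through nodes that have value $\NF$ in $\alpha_i$. A
conjunction or disjunction with this value has an argument with this value, and
an implication with this value has a consequent with this value. We arrive at a
positive occurrence of an atom with value $\NF$ in $\alpha_i$. This atom must be
$r_k$.

\paragraph{The Paths Are Distinct.}
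Suppose that the paths for some $i\ne j$ end at the same occurrence. Then they
coincide. By symmetry, assume that the first phase for $i$ ends no later than
that for $j$. Then $G_i\imp K_i$ belongs to the first phase for $j$, whence
$\beta_j(G_i)=\T$. Fact (c) yields $\alpha_i(G_i)=\T$, contradicting
(\ref{eq-stop}). Thus $r_k$ has at least $m$ occurrences, and
Theorem~\ref{thm-lower} is proved. \qed

\medskip
This gives a partial answer to the question in \cite{w26a} of whether a second
stage is necessary. In the usual form of Maehara's method, an axiom receives a
formula with boundedly many atom occurrences, and a rule uses the formula of
each premise once and adds boundedly many atom occurrences. On the proof above,
such a method produces $O(m)$ atom occurrences. So no method of this form for
Mints' system can always produce Craig-Lyndon interpolants that are HT-formulas.

\section{Smaller Interpolants without the Polarity Condition}
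\label{sec-craig}

If only the set of atoms is constrained, then in the propositional case the
interpolant can be written almost as compactly as in classical logic.

\begin{thm}
\label{thm-craig}
Let $A,B$ be propositional HT-formulas. From a proof of $A\seq B$ with $n\ge2$
leaves one can compute in polynomial time an HT-formula $C$ of length
$O(n\log n)$ such that $A\models C$, $C\models B$, and every atom of $C$ occurs
in both $A$ and $B$.
\end{thm}

We construct a formula equivalent to $H^\Box$, with $H$ from
Theorem~\ref{thm-first}. Instead of using one large formula as the source of the
value $\NF$, we use small local ones. We split $H$ by weight, as in Spira's
balancing of formulas \cite{spira}.

\subsection{Simulating Contexts}

For a finite set $V$ of atoms let $W_V=\bigwedge_{p\in V}(p\lor\lnot p)$. Call
$M$ \emph{total on $V$} if no atom in $V$ has value $\NF$. In this case
$M(W_V)=\T$, and otherwise $M(W_V)=\NF$.

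A \emph{context} $K$ is built with $\land,\lor$ from basic formulas and exactly
one occurrence of a hole $\hole$. We disregard the order of the arguments of
$\land$ and $\lor$. The \emph{weight} $|K|$ is the number of occurrences of
basic formulas, and we use the same notation for NHNNF-formulas. An
\emph{HT-context} is an HT-formula with exactly one hole. We write $K[X]$ for
the result of filling the hole with $X$.

\begin{defn}
Let $V$ contain the atoms of the context $K$. An HT-context $R$
\emph{simulates $K$ over $V$} if, for all $M$ and all HT-formulas $X$ with
$M(X)\ne\F$,
\begin{enumerate}
\item $M(R[X])\ne\F$,
\item if $M$ is total on $V$, then $M\models R[X]$ iff $M\models X$, and
\item if $M$ is not total on $V$, then $M\models R[X]$ iff $M\models K[X]$.
\end{enumerate}
\end{defn}

\begin{lem}
\label{lem-sim}
In (i)--(iv), all simulations are over the same set $V$, and $\star$ is $\land$
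or $\lor$.
\begin{enumerate}
\item[(i)] The hole simulates itself. The context $\nh(p)\land\hole$ is
  simulated by $(p\imp W_V)\land\hole$. For every other basic formula $E$, the
  context $E\land\hole$ is simulated by $(E\lor W_V)\land\hole$.
\item[(ii)] If $R_1,R_2$ simulate $K_1,K_2$, then $R_1[R_2]$ simulates
  $K_1[K_2]$.
\item[(iii)] If $R$ simulates $G\land\hole$, then
  $(R[\top]\imp W_V)\imp\hole$ simulates $G\lor\hole$.
\item[(iv)] If $R,R_1,R_2$ simulate $K$, $G_1\land\hole$, $G_2\land\hole$, then
  $R[R_1[\top]\star R_2[\top]]\land\hole$ simulates
  $K[G_1\star G_2]\land\hole$.
\item[(v)] If $R$ simulates $K$ over $V$ and $V\subseteq V'$, then
  $Y_1\imp(Y_0\land R)$ simulates $K$ over $V'$, where
  \[
  Y_0=(W_V\land\lnot\widehat K[\top])\imp W_{V'},\qquad
  Y_1=(W_V\land\widehat K[\bot])\imp W_{V'}.
  \]
\end{enumerate}
\end{lem}
\begin{proof}
For (i), the formulas $p\imp W_V$ and $E\lor W_V$ have value $\T$ if $M$ is
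total on $V$. Otherwise they have value $\T$ or $\NF$ according to whether
$\nh(p)$, respectively $E$, holds.

Claims (ii) and (iv) follow from the definition, because whether $K[X]$ holds in
$M$ depends on $X$ only through whether $X$ holds in $M$.

For (iii), the formula $R[\top]\imp W_V$ has value $\NF$ if $M$ is not total on
$V$ and $G$ holds. Then the outer implication has value $\T$. In all other cases
$R[\top]\imp W_V$ has value $\T$, and the outer implication has the value of the
formula in the hole.

For (v), note that $Y_0$ and $Y_1$ never have value $\F$. If $M$ is total on
$V'$, or is not total on $V$, both have value $\T$, and the new HT-context
behaves like $R$, as required. Suppose that $M$ is total on $V$ but not on $V'$.
Then $R[X]$ holds iff $X$ does. Moreover, $Y_0$ has value $\NF$ iff $K[\top]$
does not hold, and $Y_1$ has value $\NF$ iff $K[\bot]$ holds. Since $K$ is
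monotone in its hole, there are three cases.
\begin{itemize}
\item If $K[\bot]$ holds, then $K[X]$ holds. The new formula has value $\T$,
  since its antecedent has value $\NF$ and its consequent is at least $\NF$.
\item If $K[\top]$ does not hold, neither does $K[X]$. Here $Y_1$ has value $\T$
  and $Y_0$ has value $\NF$, so the new formula has value $\NF$.
\item Otherwise $K[X]$ holds iff $X$ does. Both $Y_0$ and $Y_1$ have value $\T$,
  and the new formula has the value of $R[X]$. \qedhere
\end{itemize}
\end{proof}

\subsection{The Construction}

For a context $K$ of weight $w$, we recursively construct an HT-context that
simulates $K$ over the set $V$ of its own atoms and uses only these atoms. If
$K$ is $\hole$, or $E\land\hole$ with $E$ basic, use Lemma~\ref{lem-sim}(i). Two
cases remain.
\begin{enumerate}
\item $K=G\land\hole$ with $|G|=w\ge2$. Choose a minimal subformula occurrence
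  of $G$ of weight greater than $w/2$. It has the form $G_1\star G_2$, so that
  $G=K_0[G_1\star G_2]$ with $|K_0|,|G_1|,|G_2|\le w/2$. Recurse on $K_0$,
  $G_1\land\hole$ and $G_2\land\hole$. Extend the three simulations to $V$ by
  (v) and combine them by (iv).
\item $K$ has none of the previous forms. List the formulas attached to the path
  from the root to the hole, from the top. Let $G$ be the first at which their
  accumulated weight exceeds $w/2$. Then $K=K_1[G\star K_2]$ with
  $|K_1|,|K_2|\le w/2$. Recurse on $K_1$, $K_2$ and $G\land\hole$. Extend the
  simulations to $V$ by (v), apply (iii) if $\star$ is $\lor$, and compose by
  (ii).
\end{enumerate}
Each result of a recursive call is used once. As $|V|\le w$, a step for weight
$w\ge1$ adds $O(w)$ symbols. The weights of the three subproblems sum to $w$, so
on input weight $n$ each level of the recursion adds $O(n)$ symbols. The
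subproblem $G\land\hole$ in case 2 is either a base case or falls under case 1.
Hence the weight is at least halved every two levels. There are $O(\log n)$
levels, and the total length is $O(n\log n)$.

Apply this to $H\land\hole$, where $H$ is the formula of weight $n$ from
Theorem~\ref{thm-first}. Let $R$ be the result, let $V$ be the set of atoms of
$H$, and put
\[
C=\lnot\lnot\widehat H\land R[\top].
\]
By (\ref{eq-there}), the first conjunct holds in $M$ iff $M^*\models H$. If $M$
is not total on $V$, the second holds iff $M\models H$. If $M$ is total on $V$,
the second always holds, and $M\models H$ iff $M^*\models H$. In both cases $C$
holds in $M$ iff $H$ holds in $M$ and in $M^*$. By Theorem~\ref{thm-second}, $C$
is equivalent to $H^\Box$, and Theorem~\ref{thm-craig} follows. \qed

\medskip
In particular, $A_m$ and $B_m$ have a Craig interpolant of length $O(m\log m)$,
whereas each of their Craig-Lyndon interpolants has length at least $m^2$.

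\section{Conclusion}
\label{sec-conclusion}

Craig-Lyndon interpolation extends to first-order HT with constant domains, and
without equality the interpolants can be computed from Mints' proofs in
polynomial time. Measured in atom occurrences, the worst-case size of
Craig-Lyndon interpolants for proofs with at most $n$ leaves is $\Theta(n^2)$.
The quadratic factor disappears if subformulas are shared. In the propositional
case it drops to at most a logarithmic factor if polarity is given up.

We do not know whether the logarithmic factor in Theorem~\ref{thm-craig} is
necessary, or whether a subquadratic bound holds for first-order Craig
interpolants.

Our bounds concern tree-shaped cut-free proofs. Theorem~\ref{thm-second} is
independent of the proof system, so extending the upper bound to another
calculus only requires a suitable first stage. For equality we have given a
reduction to the equality-free system. A direct treatment of equality rules
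would give bounds in terms of proofs that use them.

\end{document}
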